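\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\ZPP}{\mathsf{ZPP}}
\newcommand{\minrank}{\mathsf{minrank}}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\addr}{\mathsf{addr}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title{Minimum rank three versus any constant:\\
NP-hardness for sign pattern matrices under randomized reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

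\begin{abstract}
For every fixed $d\ge 3$, we prove that it is NP-hard, under randomized
reductions with one-sided error, to distinguish sign pattern matrices of
minimum rank at most $3$ from those of minimum rank greater than $d$. The
matrices have no zero or unspecified entries. This widens the gap of $3$ versus
$4$, due to Basri et al.\ and to Bhangale and Kopparty, to $3$ versus an
arbitrary constant. The value $3$ is optimal unless $\NP=\ZPP$, because minimum
rank at most $2$ can be recognized in polynomial time.
\end{abstract}

\section{Introduction}

The above/below relations between points and lines in the plane form a sign
matrix that has a real realization of rank $3$. Recognizing the matrices that
have such a realization is $\NP$-hard. We ask whether the problem becomes easy
if a realization of rank $100$, or of any other constant rank, is accepted
instead. We show that it does not, unless $\NP=\ZPP$.

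By a \emph{sign pattern matrix} we mean a matrix $S$ over $\{+,-\}$, which we
identify with $\{+1,-1\}$. Its \emph{minimum rank}, or sign rank, $\minrank(S)$
is the least rank of a real matrix whose entries have exactly these signs. The
following results are the closest to ours.

\begin{enumerate}
\item Basri et al.~\cite{Basri} and Bhangale and Kopparty~\cite{BK} derived the
$\NP$-hardness of deciding $\minrank(S)\le3$ from that of stretching pseudoline
arrangements~\cite{Shor}. Both papers decide $\minrank(S)\le 2$ in polynomial
time. The resulting inapproximability factor $4/3$ is the best we know of in
the literature. Bhangale and Kopparty asked whether a constant additive error
is achievable and, for patterns that may contain zeros, whether a constant
factor is.

\item Alon, Moran and Yehudayoff~\cite{AMY} noted that deciding
$\minrank(S)\le3$ is complete for the existential theory of the reals. They
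also approximated $\minrank$ within $O(n/\log n)$ on $n\times n$ matrices.

\item The logarithm of $\minrank$ is the unbounded-error communication
complexity, up to an additive constant~\cite{PS}. Alon, Frankl and
R\"odl~\cite{AFR} obtained lower bounds on $\minrank$ by counting sign vectors
of polynomials. We use their method in Lemma~\ref{lem:sample}.

\item Building on Stade's PCP theorem over the reals~\cite{Stade}, Dorfer et
al.~\cite{Dorfer} proved hardness of approximation for realizing partial order
types. Their gap is in the fraction of constraints satisfied in the plane. Ours
is in the dimension.

\item Fei, Minzer and Wang~\cite{FMW} proved that coloring a $3$-colorable graph
with any constant number of colors is $\NP$-hard. OpenAI~\cite{OAI} strengthened
the soundness to the absence of large independent sets. A directed version of
the construction in~\cite{OAI} is our starting point.
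\end{enumerate}

\subsection{Results}

\begin{theorem}\label{thm:main}
For every fixed integer $d\ge3$ there is a randomized polynomial time algorithm
that maps a CNF formula to a sign pattern matrix $S$ such that:
\begin{itemize}
\item if the formula is satisfiable, then always $\minrank(S)\le3$;
\item otherwise, $\minrank(S)>d$ with probability at least $1/2$.
\end{itemize}
\end{theorem}

A polynomial time algorithm separating the two cases would give
$\NP\subseteq\mathsf{coRP}$, and hence $\NP=\ZPP$. This yields the following.

\begin{cor}
Assume $\NP\ne\ZPP$, and fix a function $F:\mathbb N\to\mathbb N$ and an integer
$d\ge3$. No polynomial time algorithm outputs, for every sign pattern matrix $S$,
a number between $\minrank(S)$ and $F(\minrank(S))$. No polynomial time
algorithm finds, for every $S$ with $\minrank(S)\le3$, a rational matrix of rank
at most $d$ with sign pattern $S$.
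\end{cor}

Two remarks on the scope of these statements:
\begin{enumerate}
\item Under the assumption $\NP\ne\ZPP$, the corollary answers both questions
of~\cite{BK} in the negative, and it does so at the smallest possible rank.
\item The reduction in~\cite{BK} is deterministic, while ours uses randomness in
one step, Lemma~\ref{lem:sample}. The exponent of its running time depends on
$d$, and we make no claim for $d$ growing with the input.
\end{enumerate}

\subsection{Proof outline}

Let $\T=\R/\mathbb Z$, and let $\|\cdot\|$ denote distance to $0$. Products
carry the sup metric. Digraphs may have loops, and a looped vertex lies in no
independent set. We start from the following hard problem.

\begin{theorem}\label{thm:graph}
For every integer $p\ge2$ and all $\eta,\beta>0$, there are a constant $\Delta$
and a deterministic polynomial time map from CNF formulas to digraphs $G$ with
all out-degrees in $[1,\Delta]$ such that:
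\begin{itemize}
\item if the formula is satisfiable, there are \emph{phases}
$\vartheta:V(G)\to\T$ with $\|\vartheta(v)-\vartheta(u)-1/p\|\le\eta$ for every
arc $uv$;
\item otherwise, some probability measure on $V(G)$ gives every independent set
measure at most $\beta$.
\end{itemize}
\end{theorem}

The method behind this theorem is due to~\cite{OAI}, which treats the rotation
$1/2$. We need other rotations and bounded degrees, so we give a full proof in
Section~\ref{sec:graph}.

Our intermediate problem concerns points and lines of which only some
above/below relations are prescribed, but where the left-to-right order of the
points is known.

\begin{df}
An \emph{ordered system} consists of a finite linearly ordered set $\cP$ of
points, a finite set $\cL$ of lines, and a partial function
$S:\cP\times\cL\to\{\pm1\}$.

It is \emph{planar} if there are reals $t_P,y_P$, with $t_P$ nondecreasing along
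$\cP$, and affine functions $H_\ell:\R\to\R$, such that
$\sgn(H_\ell(t_P)-y_P)=S(P,\ell)$ wherever $S$ is defined.

A map $\phi:\cL\to\R^d$ \emph{serves} $P$ if some $h\in\R^d$ has
$S(P,\ell)\langle h,\phi(\ell)\rangle>0$ wherever $S(P,\ell)$ is defined. The
system is \emph{$(d,\delta)$-resistant} if there is a probability measure on
$\cP$ such that every $\phi:\cL\to\R^d$ leaves unserved a set of measure at
least $\delta$.
\end{df}

\begin{theorem}\label{thm:ordered}
For every $d\ge3$ there are $\delta>0$ and a deterministic polynomial time map
that takes satisfiable formulas to planar ordered systems, and unsatisfiable
formulas to $(d,\delta)$-resistant ones.
\end{theorem}

To prove Theorem~\ref{thm:ordered}, we index lines by vertices of digraphs from
Theorem~\ref{thm:graph}. In the satisfiable case, moving along a walk rotates
the phases. In the unsatisfiable case, every $d$-dimensional representation has
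long walks along which each linear functional rarely changes sign. In effect,
the representation cannot tell different rotations apart. We build a planar
configuration whose rank exceeds $d$ once rotations are identified.

To deduce Theorem~\ref{thm:main}, we must fill in the undefined entries without
knowing the planar realization and without spending a fourth dimension. We place
copies of the ordered system along the axes of a high-dimensional grid, and
sample so that each grid line carries at most one line of the system. We then
project the grid to the plane, with its axes at very different scales. The known
order determines all the remaining signs.

\section{Hardness results}

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $x_{-j}$ for a tuple $x$ with coordinate $j$
removed. For a finite set $A\subset\R^d$, there is an $h$ with
$\langle h,a\rangle>0$ for all $a\in A$ exactly when $0$ is outside the convex
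hull of $A$. We also use two standard facts.

\begin{fact}[B\'ar\'any \cite{Barany}]\label{fact:colorful}
If each of $d+1$ finite subsets of $\R^d$ has $0$ in its convex hull, then one
can choose one element from each so that $0$ is in the convex hull of the chosen
elements.
\end{fact}

\begin{fact}[see {\cite[Chapter 6]{Mat}}]\label{fact:signs}
On $n\ge2$ vectors in $\R^d$, linear functionals take at most $n^d$ zero-free
sign vectors. Any $s$ real polynomials of degree at most $D$ in $n\ge2$
variables take at most $(50Ds)^n$ sign vectors in $\{-,0,+\}^s$.
\end{fact}

\subsection{Proof of Theorem~\ref{thm:ordered}}

Call a sequence $v_0,v_1,\dots$ in $\R^d$ \emph{tame} if, for every $h$, the
sequence $\langle h,v_s\rangle$ changes sign at most $d$ times, zeros being
ignored. Walks are directed and may repeat vertices. Our first lemma combines a
discrete Rolle argument with the classical bound on the chromatic number of a
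line digraph~\cite{HE}. Line digraphs were applied to other rank parameters by
Chawin and Haviv~\cite{CH}.

\begin{lemma}\label{lem:tame}
For all $d,n,D$ there is a $c$ with the following property. If a digraph $G$ has
no proper $c$-coloring, then for any $n$ maps $V(G)\to\R^d$ there is a walk with
$D$ vertices along which all of them are tame.
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$ take $c=D$. Indeed, if there is no walk with
$D$ vertices, then the length of a longest walk from $v$ is a proper coloring
with fewer than $D$ colors.

Suppose $c'$ works for $d-1$, and put $c=3^n2^{c'}$. Partition the vertices by
the signs of the first coordinates of the $n$ maps. Some class induces a digraph
$G_1$ that is not $2^{c'}$-colorable. Let $G_2$ be its line digraph, whose
vertices are the arcs of $G_1$ and whose arcs are the pairs $(uv,vw)$. Then
$G_2$ is not $c'$-colorable. Otherwise we could properly color each vertex of
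$G_1$ by the set of colors on its outgoing arcs.

For each of our maps $\phi$, define $\phi':V(G_2)\to\{0\}\times\R^{d-1}$ as
follows. If the first coordinate of $\phi$ vanishes on $G_1$, put
$\phi'(uv)=\phi(u)$. Otherwise, rescale the vectors $\phi(u)$ by positive
numbers so that their first coordinates are equal, which does not affect
tameness, and put $\phi'(uv)=\phi(v)-\phi(u)$.

By induction there is a walk $u_0u_1,\dots,u_{D-1}u_D$ in $G_2$ along which
every $\langle h,\phi'\rangle$ changes sign at most $d-1$ times. If a sequence
changes sign $d+1$ times, then its sequence of differences changes sign at least
$d$ times. So every $\phi$ is tame along $u_0,\dots,u_{D-1}$.
\end{proof}

The matrix $(\rho_\sigma)$, with rows $\rho\in\{\pm1\}^k$ and columns
$\sigma\in[k]$, has minimum rank $k$. The next lemma realizes it in the plane,
provided that the height of a point may be read at a rotated value of a
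parameter.

\begin{lemma}\label{lem:gadget}
For every $k$ there are an even integer $p$ and, for $\sigma\in[k]$ and
$\rho\in\{\pm1\}^k$, continuous functions $x_\sigma,Y_\sigma:\T^{k+1}\to\R$,
affine functions $L^\theta_\rho:\R\to\R$ and vectors
$\gamma(\rho,\sigma)\in\{0,\dots,p-1\}^{k+1}$, such that for every
$\theta\in\T^{k+1}$ we have $0<x_1(\theta)<\dots<x_k(\theta)<3k+3$ and
\[
\rho_\sigma\Bigl(L^\theta_\rho\bigl(x_\sigma(\theta)\bigr)
 -Y_\sigma\bigl(\theta+\gamma(\rho,\sigma)/p\bigr)\Bigr)\ge\frac1{2p}.
\]
\end{lemma}

\begin{proof}
Write $\theta=(\omega,\theta_1,\dots,\theta_k)$. Fix $2k$ smooth functions
$\chi_r,\tilde\chi_r$ on $\T$ with pairwise disjoint supports and $L^2$ norm
$1$. Put
\[
g_r=\chi_r(\omega)\cos2\pi\theta_r+\tilde\chi_r(\omega)\sin2\pi\theta_r,
\qquad
X_r=3r+\int_0^\omega\bigl(1-g_r(\omega',\theta_r)^2\bigr)\,d\omega'.
\]
We have $g_rg_\sigma=0$ for $r\ne\sigma$, and $\int_0^1g_r^2\,d\omega=1$. Hence
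$X_r$ is a smooth function on the torus, and $|X_r-3r|\le1$. Adding $1/2$ to
$\theta_r$ negates $g_r$ and fixes $X_r$. With $\eps=p^{-1/2}$, define
\[
x_\sigma=X_\sigma+\eps g_\sigma,\qquad
Y_\sigma=x_\sigma+\eps\sum_{r\ne\sigma}g_r\,(X_\sigma-X_r),\qquad
L_\rho^\theta(x)=x+\eps\sum_r\rho_rg_r\,(x-X_r).
\]
The inequalities between the $x_\sigma$ hold for large $p$. Let
$\gamma(\rho,\sigma)/p$ be the shift that adds $-\rho_\sigma/p$ to $\omega$, and
adds $1/2$ to each $\theta_r$ with $r\ne\sigma$ and $\rho_r=-1$. For fixed
$\theta_1,\dots,\theta_k$, consider
\[
\Phi(\omega)=x_\sigma+\eps\sum_{r\ne\sigma}\rho_rg_r\,(X_\sigma-X_r).
\]
Then $\Phi'=1-g_\sigma^2+O(\eps)$ and $\Phi''=O(1)$, uniformly in $\theta$.
Therefore
\begin{align*}
L^\theta_\rho(x_\sigma)&=\Phi(\omega)+\rho_\sigma\eps^2g_\sigma^2,\\
Y_\sigma(\theta+\gamma(\rho,\sigma)/p)&=\Phi(\omega-\rho_\sigma\eps^2)
 =\Phi(\omega)-\rho_\sigma\eps^2(1-g_\sigma^2)+O(\eps^3).
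\end{align*}
The difference is $\rho_\sigma\eps^2+O(\eps^3)$, so any large even $p$ works.
\end{proof}

We will nest $m$ copies of this gadget. The following lemma supplies the
contradiction in the unsatisfiable case.

\begin{lemma}\label{lem:collapse}
Let $k=d+1$, let $\Gamma$ be a finite set, and fix
$\gamma(\rho,j)\in\Gamma$ for $\rho\in\{\pm1\}^k$ and $j\in[k]$. Suppose that
$|\Gamma|\,d\ln(m2^k)<m/k$. Then there are no vectors $h_{\sigma,\gamma}$ and
$v_{i,\sigma_{-i},\rho}$ in $\R^d$, indexed by $\sigma\in[k]^m$,
$\gamma\in\Gamma^m$, $i\in[m]$ and $\rho\in\{\pm1\}^k$, such that all products
$\langle h,v\rangle$ are nonzero and
\[
\sgn\langle h_{\sigma,\gamma},v_{i,\sigma_{-i},\rho}\rangle=\rho_{\sigma_i}
\quad\text{whenever }\gamma_i=\gamma(\rho,\sigma_i).
\]
\end{lemma}

\begin{proof}
Suppose they exist, and fix $\sigma$. By Fact~\ref{fact:signs}, there is a set
$A\subseteq\Gamma^m$ of density at least $(m2^k)^{-d}$ such that all
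$h_{\sigma,\gamma}$ with $\gamma\in A$ have the same signs on the $m2^k$ vectors
$v_{i,\sigma_{-i},\rho}$. Let $h_\sigma$ be one of them. Call $(\sigma,i)$
\emph{full} if the $i$th coordinate takes all values on $A$. In that case
$\sgn\langle h_\sigma,v_{i,\sigma_{-i},\rho}\rangle=\rho_{\sigma_i}$ for every
$\rho$.

If $f$ of the pairs $(\sigma,i)$ are not full, then $A$ has density at most
$e^{-f/|\Gamma|}$. Hence $f<m/k$. Averaging over $\sigma$, we find $i$ and
$\sigma_{-i}$ such that $(\sigma,i)$ is full for all $k$ choices of $\sigma_i$.
This gives $h_1,\dots,h_k$ and vectors $v_\rho$ with
$\sgn\langle h_j,v_\rho\rangle=\rho_j$ for all $j$ and $\rho$. Since $k>d$,
there is a nontrivial relation $\sum_jc_jh_j=0$. Choose $\rho$ with
$c_j\rho_j\ge0$ for all $j$. Then $\langle\sum_jc_jh_j,v_\rho\rangle>0$, a
contradiction.
\end{proof}

\paragraph{The construction.}
Let $k=d+1$, take the objects of Lemma~\ref{lem:gadget}, put
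$\Gamma=\{0,\dots,p-1\}^{k+1}$, and take $m$ as in Lemma~\ref{lem:collapse}.
There are $N=m(k+1)$ \emph{slots} $1,\dots,N$. They are divided into $m$
consecutive \emph{levels} of $k+1$ slots, one slot for each coordinate of
$\T^{k+1}$. Thus $\gamma\in\Gamma^m$ has a component $\gamma_i\in\Gamma$ at level
$i$ and an entry $\gamma[n]$ at slot $n$. Fix an integer
$B>k^mp^N\cdot m2^k\cdot Nd$, and put $D=pB$.

For each slot $n$, apply Theorem~\ref{thm:graph} to the formula with parameters
$p,\eta,\beta_n$. This gives a digraph $G_n$ with out-degrees at most
$\Delta_n$. The constants $\eta,\beta_1,\dots,\beta_N$ are chosen below, in this
order, and depend only on $d$. Let $W=(W_1,\dots,W_N)$ range over tuples in which
$W_n=(W_n(0),\dots,W_n(D-1))$ is a walk in $G_n$. Write $W^{(i)}$ for the walks
of level $i$, and number the possible values of $W^{(i)}$ by distinct positive
integers $\#W^{(i)}$.
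\begin{itemize}
\item A \emph{point} is a triple $(W,\sigma,\gamma)$ with $\sigma\in[k]^m$ and
$\gamma\in\Gamma^m$. Points are ordered lexicographically by
$(\#W^{(1)},\sigma_1,\dots,\#W^{(m)},\sigma_m,\gamma)$.
\item A \emph{line} is a tuple $(i,W^{(\le i)},\sigma_{-i},\rho,u)$. Here
$i\in[m]$, $\rho\in\{\pm1\}^k$, and $u$ consists of a vertex $u_n$ of $G_n$ for
each slot $n$ of level greater than $i$.
\item The entry of $S$ for such a point and line is defined when three
conditions hold. They have the same $W^{(\le i)}$ and $\sigma_{-i}$; we have
$\gamma_i=\gamma(\rho,\sigma_i)$; and each $u_n$ equals $W_n(s)$ for some
$s\equiv\gamma[n]\pmod p$. The entry is then $\rho_{\sigma_i}$.
\end{itemize}
The system can be written down in polynomial time.

\paragraph{The satisfiable case.}
Fix phases on every $G_n$. Let $\theta^i\in\T^{k+1}$ list the phases of the first
vertices of the walks in $W^{(i)}$. Let $\theta^l(u)$ list the phases of the
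level-$l$ vertices of $u$. For a large constant $M$ and a small $\xi>0$, give the
point $(W,\sigma,\gamma)$ the coordinates
\[
t=\sum_{l=1}^m\xi^l\bigl((3k+3)\#W^{(l)}+x_{\sigma_l}(\theta^l)\bigr),\qquad
y=\sum_{l=1}^mM^l\,Y_{\sigma_l}(\theta^l+\gamma_l/p).
\]
For small $\xi$, the abscissa $t$ is nondecreasing along the order. For a line
with first entry $i$, let $t_0$ be $\xi^i(3k+3)\#W^{(i)}$ plus the first $i-1$
terms of the sum for $t$. This number is determined by the line. Give the line
the function
\[
H(t)=M^iL_\rho^{\theta^i}\bigl((t-t_0)/\xi^i\bigr)
 +\sum_{l>i}M^l\,Y_{\sigma_l}(\theta^l(u)).
\]
At a defined entry, as $\xi\to0$, the difference $H(t)-y$ tends to
\begin{multline*}
M^i\Bigl(L_\rho^{\theta^i}(x_{\sigma_i}(\theta^i))
   -Y_{\sigma_i}(\theta^i+\gamma_i/p)\Bigr)
-\sum_{l<i}M^l\,Y_{\sigma_l}(\theta^l+\gamma_l/p)\\
+\sum_{l>i}M^l\Bigl(Y_{\sigma_l}(\theta^l(u))
   -Y_{\sigma_l}(\theta^l+\gamma_l/p)\Bigr).
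\end{multline*}
The first term has sign $\rho_{\sigma_i}$ and absolute value at least
$M^i/(2p)$. Choose $M\ge2$ so that the second has absolute value at most
$M^i/(8p)$ for every $i$. In the third term, the two arguments of each
$Y_{\sigma_l}$ are within $D\eta$ of each other. By uniform continuity we can
choose $\eta$ so that this term has absolute value at most $1/(8p)$. Hence, for
small $\xi$, all defined entries get the right sign, and the system is planar.

\paragraph{The unsatisfiable case.}
Sample vertices of $G_n$ from the measure of Theorem~\ref{thm:graph}. Sample a
walk by starting at such a vertex and following uniformly random outgoing arcs.
Different slots are sampled independently. A random point consists of random
walks $W$ and uniformly random $\sigma,\gamma$.

Fix $\phi:\cL\to\R^d$. We may assume that $\phi$ is never $0$, since changing its
zero values cannot make a served point unserved.

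Given a slot $n$, walks $W_{<n}$ in the earlier slots and vertices $u_{>n}$ in
the later ones, let $\mathcal F(W_{<n},u_{>n})$ be the family of maps
\[
V(G_n)\to\R^d,\qquad u_n\mapsto\phi(i,W^{(\le i)},\sigma_{-i},\rho,u).
\]
Here $i$ is smaller than the level of $n$, the values $\sigma_{-i}$ and $\rho$
are arbitrary, and $u_{n'}$ is any vertex of $W_{n'}$ for each slot $n'<n$ of
level greater than $i$. The family has at most $mk^m2^kD^N$ members. Let $c$ be
the constant of Lemma~\ref{lem:tame} for this many maps.

We define \emph{good} pairs $(W_{\le n},u_{>n})$ by induction on $n$. For $n=0$
every pair is good. For $n\ge1$ the pair is good if
\begin{itemize}
\item all maps in $\mathcal F(W_{<n},u_{>n})$ are tame along $W_n$, and
\item $(W_{<n},(u_n,u_{>n}))$ is good for every vertex $u_n$ of $W_n$.
\end{itemize}
Put $\delta_0=1$, $\beta_n=\delta_{n-1}/(4c)$ and
$\delta_n=\delta_{n-1}^2\Delta_n^{-D}/8$.

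We claim that a random pair $(W_{\le n},u_{>n})$ is good with probability at
least $\delta_n$. Given $(W_{<n},u_{>n})$, let $U$ be the set of $u_n$ that make
$(W_{<n},(u_n,u_{>n}))$ good. By induction, with probability at least
$\delta_{n-1}/2$ the set $U$ has measure at least $\delta_{n-1}/2$. Let
$U'\subseteq U$ consist of the vertices that start no walk inside $U$ along which
the whole family is tame. By Lemma~\ref{lem:tame}, $U'$ is a union of $c$
independent sets. So its measure is at most $c\beta_n=\delta_{n-1}/4$. From each
vertex of $U\setminus U'$, the random walk yields a good pair with probability at
least $\Delta_n^{-D}$. This proves the claim.

In particular, $W$ is good with probability at least $\delta_N$. We show that for
every good $W$, some point $(W,\sigma,\gamma)$ is unserved. This will prove the
theorem with $\delta=\delta_N/(k^mp^N)$.

Suppose that each of these points is served by a vector $h_{\sigma,\gamma}$.
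After a small perturbation, no $h_{\sigma,\gamma}$ is orthogonal to a value of
$\phi$. Cut each walk into $B$ blocks of $p$ consecutive vertices. Choose
$b_n\in\{0,\dots,B-1\}$ independently and uniformly, and put
$u(\gamma)_n=W_n(pb_n+\gamma[n])$. For fixed $\sigma,\gamma,i,\rho$, compare the
signs of $h_{\sigma,\gamma}$ on
\[
\phi(i,W^{(\le i)},\sigma_{-i},\rho,u(\gamma))
\quad\text{and}\quad
v_{i,\sigma_{-i},\rho}:=\phi(i,W^{(\le i)},\sigma_{-i},\rho,u(0)).
\]
Pass from the first line to the second one slot at a time. At the step for slot
$n$, condition on all the other blocks. As $W$ is good, the sign changes at most
$d$ times while $u_n$ runs along $W_n$. So this step changes the sign with
probability at most $d/B$.

By the choice of $B$ and a union bound, there are blocks for which the two signs
agree for all $\sigma,\gamma,i,\rho$. The first sign is $\rho_{\sigma_i}$
whenever $\gamma_i=\gamma(\rho,\sigma_i)$. This contradicts
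Lemma~\ref{lem:collapse}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take the ordered system given by Theorem~\ref{thm:ordered}. Add a line $\ell_0$
with $S(P,\ell_0)=+1$ for all $P$. This preserves both planarity and resistance.
Let $K=\lceil(d+1)/\delta\rceil$.

\begin{df}
A \emph{grid system} consists of the following data.
\begin{itemize}
\item Finite sets $C_1,\dots,C_K$, each with a map $w:C_j\to\cP$.
\item Disjoint nonempty finite sets $V_1,\dots,V_K$ of \emph{variables}. Each
$x\in V_j$ has a line $\ell(x)\in\cL$ and an address
$\addr(x)\in\prod_{l\ne j}C_l$.
\item A set of \emph{constraints}. A constraint $e$ has a cell
$c\in\prod_lC_l$ and variables $e_j\in V_j$ with $\addr(e_j)=c_{-j}$. The signs
$s_j(e)=S(w(c_j),\ell(e_j))$ must be defined for all $j\in[K]$.
\end{itemize}
An assignment $\phi$ of vectors in $\R^d$ to the variables \emph{satisfies} $e$
if some $h$ has $s_j(e)\langle h,\phi(e_j)\rangle>0$ for all $j$. The system is
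\emph{satisfiable} if some assignment satisfies every constraint. The part $V_j$
is \emph{simple} if its variables have distinct addresses.
\end{df}

The \emph{initial} grid system has $C_j=\cP$, with $w$ the identity. In each part
it has one variable for every pair of an address and a line, and it has all
constraints that the definition allows. Its size is polynomial.

\begin{lemma}\label{lem:initial}
If the ordered system is $(d,\delta)$-resistant, then the initial grid system is
unsatisfiable.
\end{lemma}

\begin{proof}
Fix an assignment. For each $j$, the variables of $V_j$ with address $c_{-j}$
define a map $\phi_{j,c_{-j}}:\cL\to\R^d$. Choose $c_1,\dots,c_K$ independently
from the measure on $\cP$. The expected number of $j$ such that
$\phi_{j,c_{-j}}$ does not serve $c_j$ is at least $\delta K\ge d+1$. Fix a cell
$c$ with $d+1$ such indices. For each of them, $0$ lies in the convex hull of the
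vectors $S(c_j,\ell)\phi_{j,c_{-j}}(\ell)$, taken over the defined entries.
Fact~\ref{fact:colorful} selects one line for each of these indices so that $0$
is still in the convex hull. Using $\ell_0$ at the other indices, we obtain an
unsatisfied constraint.
\end{proof}

We now make the parts simple one at a time, in the spirit of the partite
construction of Ne\v set\v ril and R\"odl~\cite{NR}. For the counting we need a
standard form of quantifier elimination.

\begin{lemma}\label{lem:elim}
Consider $s\ge2$ polynomials of bounded degree in $(v,z)\in\R^d\times\R^n$. There
are $s^{O(1)}$ polynomials of bounded degree in $z$ whose signs determine the set
of sign vectors that the given polynomials take as $v$ ranges over $\R^d$. The
constants depend only on $d$ and the degree bound.
\end{lemma}

\begin{proof}
Let $d=1$. The set of sign vectors is determined once we know, for every two of
the polynomials, the sequence of sign pairs they take along $\R$. Indeed, this
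information fixes the order of all roots and the signs between them. For each
pair there are boundedly many possible sequences. Each is a first order
condition on boundedly many coefficients. By the Tarski--Seidenberg theorem, it
is decided by the signs of $O(1)$ polynomials of bounded degree in these
coefficients. So $O(s^2)$ polynomials suffice. For general $d$, eliminate the
coordinates of $v$ one after another.
\end{proof}

\begin{lemma}\label{lem:sample}
For each $i\in[K]$ there is a randomized polynomial time transformation of grid
systems that makes $V_i$ simple and keeps simple parts simple. If its input is
unsatisfiable, then so is its output, with probability at least $1-1/(2K)$.
\end{lemma}

\begin{proof}
Let $N$ be the least power of two exceeding both the size of the input and a
large constant, and let $M=N^3$. For every $t\in[M]^{[K]\setminus\{i\}}$,
independently choose $x_t\in V_i$, giving each variable probability at least
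$1/N$. Keep $C_i$. For $j\ne i$, replace $C_j$ by $C_j\times[M]$, with $w$
ignoring the second component.
\begin{itemize}
\item For $j\ne i$, the new part $j$ is $V_j\times[M]^{[K]\setminus\{i,j\}}$. The
variable $(x,t')$ has line $\ell(x)$ and address $(\addr(x),t')$.
\item The new part $i$ has one variable for each $t$, with line $\ell(x_t)$ and
address $(\addr(x_t),t)$.
\item For each $t$ and each old constraint $e$ with $e_i=x_t$, there is a new
constraint. Its cell is the cell of $e$ extended by $t$. Its variables are $t$
and the $(e_j,t_{-j})$, and it has the same signs as $e$.
\end{itemize}
This is a grid system of polynomial size, and the claims about simplicity are
immediate.

Suppose that the input is unsatisfiable. Let $z$ be an assignment to the new
variables outside part $i$. It consists of at most $dNM^{K-2}$ real numbers. For
each $t$, it induces an assignment $x\mapsto z(x,t_{-j})$ on the old parts $V_j$
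with $j\ne i$. For $x\in V_i$, call $(t,x)$ \emph{dead} if, under this induced
assignment, no value $v\in\R^d$ of $x$ satisfies all old constraints containing
$x$. Every constraint has exactly one variable in $V_i$. Hence for every $t$ some
pair $(t,x)$ is dead. If $z$ extends to a satisfying assignment of the new
system, then no $(t,x_t)$ is dead.

We count the possible sets of dead pairs. They do not depend on the random
choices. Satisfaction of one constraint is a first order condition on $Kd$ reals,
so it is decided by $O(1)$ polynomials of bounded degree. Apply
Lemma~\ref{lem:elim} to every pair $(t,x)$. It shows that the set of dead pairs is
determined by the signs of $N^{O(1)}$ polynomials of bounded degree in $z$. By
Fact~\ref{fact:signs}, there are at most $\exp(O(NM^{K-2}\log N))$ such sets.

Each of these sets is avoided by all pairs $(t,x_t)$ with probability at most
\[
(1-1/N)^{M^{K-1}}\le\exp(-N^2M^{K-2}).
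\]
Since $N$ is large, a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:total}
From a grid system in which every part is simple, one can compute in polynomial
time a sign pattern matrix $S^*$ with the following properties. If the ordered
system is planar, then $\minrank(S^*)\le3$. If the grid system is unsatisfiable,
then $\minrank(S^*)>d$.
\end{lemma}

\begin{proof}
Order each $C_j$ linearly so that $w$ is nondecreasing. The rows of $S^*$ are the
constraints, and its columns are the variables. Let $e$ have cell $c$, and let
$x\in V_j$ have address $a$.
\begin{itemize}
\item If $a=c_{-j}$, then $x=e_j$ by simplicity. Put $S^*(e,x)=s_j(e)$.
\item Otherwise, let $l\ne j$ be the least index with $a_l\ne c_l$. Put
$S^*(e,x)=\sgn(l-j)$ if $a_l>c_l$, and $S^*(e,x)=-\sgn(l-j)$ if $a_l<c_l$.
\end{itemize}
A realization of rank at most $d$ factors as $\langle h_e,\phi(x)\rangle$ with
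vectors in $\R^d$, and then $\phi$ satisfies every constraint. This proves the
second property.

Now let $t_P,y_P,H_\ell$ witness planarity. Choose strictly increasing maps
$T_j:C_j\to\R$ with $T_j(b)$ close to $t_{w(b)}$. As the inequalities are strict,
we can arrange that $\sgn(H_\ell(T_j(b))-y_{w(b)})=S(w(b),\ell)$ at all defined
entries. For $\xi,\eps>0$, represent $e$ by the point
\[
X_e=\sum_l\xi^lT_l(c_l),\qquad
Y_e=\sum_ll\,\xi^lT_l(c_l)+\eps\sum_ly_{w(c_l)}.
\]
Put $X^0=\sum_{l\ne j}\xi^lT_l(a_l)$, and represent $x$ by the affine function
\[
F_x(X)=j\,(X-X^0)+\sum_{l\ne j}l\,\xi^lT_l(a_l)
+\eps\Bigl(H_{\ell(x)}\bigl((X-X^0)/\xi^j\bigr)+\sum_{l\ne j}y_{w(a_l)}\Bigr).
\]
The matrix with entries $F_x(X_e)-Y_e$ has rank at most $3$. For $\eps=0$ its
entry is
\[
\sum_{l\ne j}(l-j)\,\xi^l\bigl(T_l(a_l)-T_l(c_l)\bigr).
\]
If $a\ne c_{-j}$, this has sign $S^*(e,x)$ for small $\xi$. Fix such a $\xi$, and
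then take $\eps>0$ small enough to preserve these signs. If $a=c_{-j}$, the entry
equals $\eps\bigl(H_{\ell(x)}(T_j(c_j))-y_{w(c_j)}\bigr)$, which has sign
$s_j(e)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
Build the initial grid system, apply Lemma~\ref{lem:sample} for $i=1,\dots,K$,
and output the matrix $S^*$ of Lemma~\ref{lem:total}. Since $K$ is a constant,
this takes polynomial time. If the formula is satisfiable, then the ordered
system is planar, and $\minrank(S^*)\le3$ for all random choices. Otherwise, by
Lemmas~\ref{lem:initial} and~\ref{lem:sample}, the final grid system is
unsatisfiable with probability at least $1/2$. In that event $\minrank(S^*)>d$.
\qed

\section{Digraphs with rotating phases}\label{sec:graph}

It remains to prove Theorem~\ref{thm:graph}. The layered phase spaces, the use of
Austin's theorem, the separated lists and the geometrically distributed
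coefficients all come from~\cite{OAI}. We replace the alignment lemma of that
paper by Lemma~\ref{lem:intervals}, a variant of the interior point
fingerprinting codes of Bun, Nissim, Stemmer and Vadhan~\cite{BNSV}. Notation in
this section is independent of Section~2.

\subsection{Preliminaries}

A \emph{Label Cover} instance is a bipartite graph on $U\cup V$ without isolated
vertices, with a map $\pi_e:\Lambda_U\to\Lambda_V$ for each edge $e$. Its value is
the largest fraction of edges $e=uv$ for which $\pi_e$ sends the label of $u$ to
the label of $v$, over all labelings.

\begin{fact}[\cite{ALMSS,Raz,Feige}]\label{fact:lc}
For every $\zeta>0$ there is a polynomial time map from CNF formulas to Label
Cover instances whose degrees and alphabet sizes are bounded in terms of $\zeta$.
Satisfiable formulas get value $1$, and the others get value at most $\zeta$.
\end{fact}

\begin{fact}[Austin {\cite[Theorem 1.1]{Austin}}]\label{fact:austin}
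For all $C,\eps>0$ there is a $\nu$ such that, for every $n$, each function on
$[0,1]^n$ that is $C$-Lipschitz for the sup metric is at $L^1$ distance less than
$\eps$ from a function of at most $\nu$ coordinates.
\end{fact}

For $F:\T^n\to[0,1]$, let $\Inf_a(F)=\E|F(z)-F(z')|$, where $z$ is uniform and
$z'$ is obtained by resampling coordinate $a$. If $g$ does not depend on
coordinate $a$, then
\begin{equation}\label{eq:inf}
\Inf_a(F)\le2\,\E|F-g|.
\end{equation}

\begin{lemma}\label{lem:inf}
For all $C,\beta>0$ there are $\tau>0$ and $L\ge1$ such that the following holds
for every $n$ and every $C$-Lipschitz $F:\T^n\to[0,1]$. At most $L$ coordinates
have $\Inf_a(F)\ge\tau/2$. If $F$ takes each of the values $0$ and $1$ with
probability at least $\beta/2$, then some coordinate has $\Inf_a(F)\ge\tau$.
\end{lemma}

\begin{proof}
In the second statement, resampling all coordinates changes $F$ by at least
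$\beta^2/2$ on average. Fact~\ref{fact:austin}, with error $\beta^2/8$, gives at
most $\nu$ coordinates such that resampling all the others changes $F$ by at most
$\beta^2/4$ on average. So one of the $\nu$ coordinates has influence at least
$\tau=\beta^2/(4\nu)$. The first statement follows from~\eqref{eq:inf} and
Fact~\ref{fact:austin} with error $\tau/4$.
\end{proof}

\begin{lemma}\label{lem:intervals}
For all $s$ and $\eps>0$ there are an integer $r$, random integer intervals
$J_1<\dots<J_s$ in $[0,r]$ with no gaps between them, and random $b_i\in J_i$,
such that
\[
\Pr[g(b_I)\in J_l]\le\eps
\]
for all $I\subseteq[s]$, all $l\in[s]\setminus I$ and all integer valued
functions $g$ of $b_I=(b_i)_{i\in I}$.
\end{lemma}

\begin{proof}
We prove the statement for $|I|\le k$ by induction on $k$. For $k=0$ take
$J_i=\{z+i\}$, with $z$ uniform in a long interval.

Suppose that intervals $J'_i=[\alpha_i,\alpha'_i]$ and points $e_i\in J_i'$ work
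for $k-1$ with error $\eps/4$. Let $W$ be a large integer. Given these data,
choose integers $N_i\in[W^{2e_i+1},2W^{2e_i+1})$ and $z\in[0,Z)$ independently and
uniformly. Here $Z$ is much larger than all the other numbers involved. Put
\[
b_i=z+N_i,\qquad J_i=z+[W^{2\alpha_i},W^{2\alpha'_i+2}).
\]
The case $I=\emptyset$ holds because $Z$ is large. Otherwise let $j=\min I$. The
number $g(b_I)-b_j$ is a function of the tuple
$(z+N_j,(N_i-N_j)_{i\in I\setminus j})$. Conditioned on $J'$, $e$ and $N_j$, this
tuple is within total variation distance $\eps/2$ of
$(z,(N_i)_{i\in I\setminus j})$, provided that $W$ and $Z$ are large. So it is
enough to show that every function $Q$ of the latter tuple satisfies
\[
\Pr\bigl[Q+N_j\in[W^{2\alpha_l},W^{2\alpha'_l+2})\bigr]\le\eps/2.
\]

If $l<j$, the target interval has at most $W^{2e_j}$ elements. Given $J'$ and $e$,
the variable $N_j$ is independent of $Q$. So the probability is at most $1/W$.

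If $l>j$, then $N_j\le W^{2\alpha_l}/2$. The event then forces
$\lfloor\log_{W^2}Q\rfloor$ or $\lfloor\log_{W^2}Q\rfloor+1$ to lie in $J'_l$.
These two guesses can be computed from $e_{I\setminus j}$ and independent
randomness. By induction each succeeds with probability at most $\eps/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}

We may assume that $\eta$ is rational and $\beta<1$. Put $C=2/\eta$ and
$\eps=\beta/20$, and take $\tau,L$ from Lemma~\ref{lem:inf}. Fix the remaining
constants in this order.
\begin{enumerate}
\item Choose an integer $m\ge4C/\tau$. Put $\lambda=\eps/L$ and
$\kappa=\eps\tau/(4C)$. Let $\mu$ be the distribution on $\{0,\dots,m\}$ with
$\mu(j)$ proportional to $\lambda^j$.
\item Choose $s$ with $(1-\mu(m))^s\le\eps$.
\item Take $\nu$ from Fact~\ref{fact:austin}, for Lipschitz constant $sC$ and
error $\eps\tau/4$.
\item Take $r$ from Lemma~\ref{lem:intervals}, for $s$ and error $\eps/(s\nu)$.
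\item Apply Fact~\ref{fact:lc} with $\zeta=\eps\nu^{-2}(m+1)^{-2r-2}$.
\end{enumerate}

\paragraph{The construction.}
For $0\le j\le r$, layer $j$ consists of the tuples in $V^j\times U^{r-j}$, and
has label set $\Lambda_j=\Lambda_V^j\times\Lambda_U^{r-j}$. A \emph{chain} is a
sequence of edges $e_h=u_hv_h$, $h\in[r]$. It defines tuples
$q_j=(v_1,\dots,v_j,u_{j+1},\dots,u_r)$. For $i\le j$ it also defines the map
$\pi_{ij}:\Lambda_i\to\Lambda_j$ that applies $\pi_{e_h}$ in each position $h$
with $i<h\le j$. For $i<j$ we say that $q_i$ and $q_j$ are \emph{linked} by
$\pi_{ij}$. Each tuple has boundedly many links.

Let $\mathcal X$ be the set of pairs $(q,x)$, where $q$ lies in some layer $j$ and
$x\in\T^{\Lambda_j}$. Let $\dist$ be the shortest path distance on $\mathcal X$
for two kinds of moves. A move from $(q,x)$ to $(q,x')$ costs $\|x-x'\|$. A move
between $(q_j,x)$ and $(q_i,x\circ\pi_{ij})$ along a link costs $\kappa$.

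Fix a multiple $P\ge4/\eta$ of $p$, and let $R=\lceil\eta/\kappa\rceil$. The
vertices of $G$ are the pairs $(q,x)$ in which all coordinates of $x$ are
multiples of $1/P$. There is an arc from $(q,x)$ to $(q',x')$ if $q'$ is within
$R$ links of $q$ and
\[
\|x'(a_{q'})-x(a_q)-1/p\|\le\eta
\]
for every labeling $a$ of the tuples within $R$ links of $q$ that respects the
links among them. The digraph is computable in polynomial time. Its out-degrees
are bounded, and $(q,x)$ always has an arc to $(q,x+1/p)$. More generally, there
is an arc whenever $\dist((q,x+1/p),(q',x'))<\eta$. Indeed, a path of length less
than $\eta$ uses at most $R$ links, and each move changes the value $x(a_q)$ by at
most its cost.

\paragraph{The satisfiable case.}
A labeling of value $1$ gives each tuple $q$ a label $a_q$, and all links are
respected. Take $\vartheta(q,x)=x(a_q)$.

\paragraph{The unsatisfiable case.}
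Independently sample a uniform chain, $(b,J)$ from Lemma~\ref{lem:intervals},
$t\sim\mu^s$, uniform $\theta_j\in[0,1]^{\Lambda_j}$ for $0\le j\le r$, and
uniform $z\in\T^{\Lambda_r}$. Put
\[
X=\Bigl(q_0,\ z\circ\pi_{0r}+\sum_{i=1}^s\frac{t_i}m\,
 \theta_{b_i}\circ\pi_{0b_i}\Bigr)\in\mathcal X.
\]
Rounding each coordinate to a nearest multiple of $1/P$ gives a random vertex.
Its distribution is our measure.

Suppose that an independent set has measure greater than $\beta$. Let
$A\subseteq\mathcal X$ be the set of pairs that round into it. By independence,
$\dist(A+1/p,A)\ge\eta-2/P\ge\eta/2$. So $f=\min\{1,C\,\dist(\cdot,A)\}$ is a
$C$-Lipschitz function that equals $0$ on $A$ and $1$ on $A+1/p$.

Write $F_t(z)=f(X)$, suppressing the other random choices. Call $a\in\Lambda_r$
\emph{heavy} if $\Inf_a(F_t)\ge\tau$. With probability at least $\beta/2$ over the
choices other than $z$, we have $\Pr_z[X\in A]\ge\beta/2$. Adding $1/p$ to all
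coordinates of $z$ preserves its distribution. So in this event $F_t$ takes each
of the values $0$ and $1$ with probability at least $\beta/2$. By
Lemma~\ref{lem:inf},
\begin{equation}\label{eq:heavy}
\Pr[\text{some label is heavy}]\ge\beta/2.
\end{equation}
We bound the same probability from above in four steps.

\medskip\noindent\textbf{Step 1: heavy labels lie in short lists.}
A \emph{profile} is a vector $T=(T_0,\dots,T_r)$ over $\{0,\dots,m\}$ whose
support has between $1$ and $s$ elements. Given a chain, let $j$ be the least
element of the support, and consider the function
\[
(\theta_l)_{l\in\operatorname{supp}T}\ \longmapsto\
f\Bigl(q_j,\ \sum_{l\in\operatorname{supp}T}\frac{T_l}m\,
\theta_l\circ\pi_{jl}\Bigr).
\]
It is $sC$-Lipschitz. By a fixed rule that depends only on this function, choose
an approximation $g_T$ with $L^1$ error at most $\eps\tau/4$ that uses at most
$\nu$ coordinates $\theta_l(\alpha)$. Let $\List(T)\subseteq\Lambda_r$ consist of
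the labels $\pi_{lr}(\alpha)$ of these coordinates. For $t\ne0$, let $T(b,t)$ be
the profile with entry $t_i$ at position $b_i$ and zeros elsewhere.

Except with probability $\eps$, some $t_i$ equals $m$. Fix such an $i$. Let
$\theta^z$ be obtained from $\theta$ by adding $z\circ\pi_{b_ir}$ to
$\theta_{b_i}$ modulo $1$. Then $\theta^z$ is uniform. For $T=T(b,t)$, the point at
which the function above evaluates $f$ on input $\theta^z$ is within $\kappa$ of
$X$. Hence
\[
\E_{\theta,z}|F_t(z)-g_T(\theta^z)|\le C\kappa+\eps\tau/4=\eps\tau/2.
\]
As a function of $z$, the value $g_T(\theta^z)$ depends only on the coordinates
in $\List(T)$. By~\eqref{eq:inf}, a heavy label outside this list forces
$\E_z|F_t(z)-g_T(\theta^z)|\ge\tau/2$. By Markov's inequality this has probability
at most $\eps$. So, except with probability $2\eps$, we have $t\ne0$ and all heavy
labels lie in $\List(T(b,t))$.

\medskip\noindent\textbf{Step 2: separated profiles have disjoint lists.}
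Let $T,T'$ be profiles with
$\max\operatorname{supp}T<h=\min\operatorname{supp}T'$. Fix all edges of the chain
except $e_h$. Then $g_T$ depends only on $u_h$, and $g_{T'}$ depends only on
$v_h$. Label $u_h$ by the $h$th entry of $\alpha$, for a random coordinate
$\theta_l(\alpha)$ used by $g_T$, or arbitrarily if there is none. Label $v_h$
likewise using $g_{T'}$. If the two lists meet, these labels satisfy $e_h$ with
probability at least $\nu^{-2}$. So the lists meet with probability at most
$\nu^2\zeta$. There are at most $(m+1)^{r+1}$ profiles. Hence, except with
probability $\eps$, the chain makes all such pairs of lists disjoint. Call such a
chain \emph{separated}.

\medskip\noindent\textbf{Step 3: listed labels have owners.}
Fix a separated chain and a label $a$ that occurs in some list. The intervals
$[\min\operatorname{supp}T,\max\operatorname{supp}T]$ with $a\in\List(T)$ meet
pairwise. So they have a common integer point $c(a)$, which we choose as a
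function of the chain alone. If $c(a)\in J_i$, call $i$ the \emph{owner} of $a$.

Now fix $t\ne0$ with support $I$. Then $\List(T(b,t))$ is a function of $b_I$.
Each of its at most $\nu$ labels has an owner, since
$b_{\min I}\le c(a)\le b_{\max I}$. By Lemma~\ref{lem:intervals} and a union
bound, all these owners lie in $I$, except with probability $\eps$.

\medskip\noindent\textbf{Step 4: lowering the owner's coefficient.}
Fix a separated chain, $(b,J)$ and $\theta$. This fixes the owners. Let
$\mathcal T$ be the set of those $t$ for which some heavy label $a$ has an owner
$i$ with $t_i>0$. For each $t\in\mathcal T$ choose such a label, and obtain $t'$
by lowering $t_i$ by one. We have $|F_t-F_{t'}|\le C/m\le\tau/4$ everywhere, so
$\Inf_a(F_{t'})\ge\tau/2$. The pair $(t',a)$ determines $t$. By
Lemma~\ref{lem:inf}, the map $t\mapsto t'$ is therefore at most $L$-to-one. Since
$\mu^s(t)=\lambda\mu^s(t')$, we get $\mu^s(\mathcal T)\le\lambda L=\eps$.

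\medskip
Together, the four steps show that a heavy label exists with probability at most
$5\eps=\beta/4$. This contradicts~\eqref{eq:heavy}. \qed

\section{Open problems}

\begin{enumerate}
\item Can the choices in Lemma~\ref{lem:sample} be made deterministically? This
would give the corollary under the assumption $\mathsf P\ne\NP$.
\item How fast may $d$ grow with the size $n$ of the matrix? Is it hard to
distinguish minimum rank $3$ from minimum rank $n^c$, for some $c>0$?
\item Is the problem of distinguishing $\minrank\le3$ from $\minrank>d$ hard for
the existential theory of the reals, for every fixed $d$?
\end{enumerate}

\end{document}
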